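# Self-Calibrating Confidence Ellipsoids with Optimal Regret for Linear Bandits under Unknown Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits are a basic model of sequential decision making with side information. Their best regret guarantees scale with the noise levels of the individual rounds, but for heavy-tailed noise the known algorithms need moment bounds as inputs. We construct a policy that needs no information about the noise except its conditional symmetry. If $m_t$ is the conditional median of the absolute noise, its regret in dimension $d$ is $\widetilde O\big(d\sqrt{\sum_t m_t^2}+d^2\big)$ with high probability. The noise need not have a mean, and the action sets and noise laws may be chosen adaptively. For every sequence of noise levels, a refined form of this bound matches the lower bound for Gaussian noise with known variances, up to logarithmic factors and the additive term. We extend the method to noise of bounded skew and to arbitrary action-independent noise. We also show that a variance bound alone does not permit such adaptation.

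## 1 Introduction

This paper concerns *stochastic linear bandits* with changing action sets. In each round an agent selects one of several feature vectors and receives a noisy linear reward. The model underlies much of the theory of contextual decision making (Lattimore and Szepesvári, 2020).

The standard solution is to build a confidence ellipsoid for the unknown parameter and to act optimistically (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The radius of the ellipsoid is computed from a noise level supplied by the user. If this level is too large, the agent explores too much. If it is too small, the guarantee is lost.

For finitely many unrelated arms, the removal of this input has been studied in detail. In general it has a polynomial cost (Hadiji and Stoltz, 2023; Genalti et al., 2024). Genalti and Metelli (2025) posed adaptation to unknown heavy tails as an open problem, which Genalti and Metelli (2026) and Do and Nguyen (2026) subsequently addressed. A kurtosis bound can replace knowledge of the scale (Lattimore, 2017), and so can symmetry (Khorasani and Weyer, 2023; Tamás et al., 2024). We use these assumptions in the linear model. Here an action may never be offered twice, and every observation may have its own noise law, so there is no i.i.d. sample per arm from which to calibrate a confidence bound.

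### 1.1 Stochastic Linear Bandits

In round $t=1,\dots,T$ an adaptive adversary presents a nonempty compact subset $\mathcal X_t$ of the Euclidean unit ball of $\mathbb R^d$. The agent selects $x_t\in\mathcal X_t$ and observes

$$y_t=\langle x_t,\theta^*\rangle+\eta_t,\qquad \|\theta^*\|\le 1. \tag{1}$$

The $\sigma$-field $\mathcal F_t$ contains the past, $\mathcal X_t$ and $x_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The regret is

$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

We write $\|x\|_V^2=x^\top Vx$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides logarithmic factors.

### 1.2 Variance-Aware Bandits

Let $\sigma_t^2=\mathbb E_t\eta_t^2$. For centered noise with $|\eta_t|\le1$ and revealed variances, Zhou and Gu (2022) proved

$$R_T=\widetilde O\Big(d\sqrt{\textstyle\sum_t\sigma_t^2}+d\Big). \tag{2}$$

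Zhang et al. (2021) and Kim et al. (2022) treated unknown variances with larger powers of $d$. Zhao et al. (2023), and then Jun and Kim (2024), obtained (2) for unknown variances. All these methods use a known almost sure bound on the noise. He and Gu (2025) proved lower bounds for prescribed variance sequences.

### 1.3 Heavy-Tailed Linear Bandits

Given $p\in(1,2]$ and a bound on the $p$th moment, the regret $\widetilde O(dT^{1/p})$ is attainable, and the power of $T$ cannot be improved in general (Shao et al., 2018). Li and Sun (2024), Huang et al. (2023) and Wang et al. (2025) obtained analogues of (2) by Huber regression. These require a moment bound to be revealed in every round. Ye et al. (2025) allow unknown variances, under known bounds on the variance and on a fourth-moment ratio. For symmetric noise, Zhong et al. (2021) dispense with moments, but they replay each action many times and use a known tail index.

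This leaves open whether one can be optimal for every sequence of noise levels when the noise is heavy-tailed and neither its scale nor its tail index is known. We give the following answer.

* **Symmetric noise.** One policy attains $\widetilde O\big(d\sqrt{\sum_tm_t^2}+d^2\big)$, where $m_t$ is the conditional median of $|\eta_t|$. The same policy attains (2) in expectation, without a noise bound (Theorem 3.1). A refinement of the first bound is optimal for every sequence $(m_t)$, up to logarithms and the additive term (Theorem 4.1).
* **Skewed noise.** Bound (2) persists in expectation under a scale-free condition that covers bounded kurtosis and one-sided power tails (Theorem 3.1). If the noise is independent of the agent's choice, no condition on its shape is needed for $\sqrt T$ regret (Theorem 3.2).
* **General noise.** If the noise is only known to be centered with variance at most one, (2) is unattainable (Theorem 4.2).

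## 2 Self-Calibrating Confidence Bounds

We first construct confidence sets for an arbitrary adaptive sequence of observations (1) with $\|x_t\|\le1$. Let $\psi_\tau(u)=\max(-\tau,\min(u,\tau))$ denote clipping at level $\tau$. Our main assumption is the following.

**A1.** *Given $\mathcal F_t$, the variables $\eta_t$ and $-\eta_t$ have the same law.*

Some results hold under a weaker assumption.

**A2.** *For known $\kappa\ge1$ and $\tau_0\ge0$, almost surely,*

$$|\mathbb E_t\psi_\tau(\eta_t)|\le \frac{\kappa}{\tau}\,\mathbb E_t\psi_\tau(\eta_t)^2\qquad\text{for all }\tau>\tau_0 .$$

A1 implies A2 with $(\kappa,\tau_0)=(1,0)$, and under A1 we always use these values. Centered noise bounded by $\tau_0$ satisfies A2 with $\kappa=1$. Centered noise with kurtosis at most $K$ satisfies it with $(\sqrt K,0)$. Lemma F.1 proves this and also treats power tails. Comparisons of truncated moments of this kind are classical for self-normalized sums (Griffin, 2002).

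For $q\in(0,1/2]$, let $m_t$ be the smallest $m\ge0$ with $\mathbb P_t(|\eta_t|\le m)\ge q$. Order these numbers as $m_{(1)}\ge\dots\ge m_{(T)}$, and put $m_{(k)}=0$ for $k>T$. We measure the difficulty of the noise sequence by

$$\Gamma_q=\max_{1\le k\le T}\min\Big\{k,\ \frac dq\sqrt k\,m_{(k)}\Big\}\ \le\ \frac dq\sqrt{\textstyle\sum_t m_t^2}. \tag{3}$$

The level $q$ appears only in the analysis. Unlike the right side of (3), $\Gamma_q$ is insensitive to a few extremely noisy rounds.

### 2.1 Remarks on Huber Regression

Under A1 the clipped noise is centered at every clipping level, so clipping causes no bias. The difficulty is that a clipped residual contributes no curvature to the loss. The usual analysis uses a known noise level to ensure that most residuals are not clipped, and then counts every observation in the Gram matrix.

We instead count an observation in the Gram matrix only when its residual is seen to be small. Each clipped residual is charged to the radius, and the clipping level is a fixed multiple of the radius. A level that is too low therefore rises by itself, and the confidence set remains valid meanwhile.

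Other parts of the construction are known. Normalizing leverage on a dyadic grid is due to Zhao et al. (2023). Jun and Kim (2024) intersect such ellipsoids and compute their radii from online residuals. Wang et al. (2025) use one-pass Huber updates, and the recursion for the squared estimation error goes back to Dani et al. (2008).

### 2.2 Self-Calibrating Ellipsoids

Fix $\delta\in(0,1)$ and put

$$L=6\log(2T/\delta),\qquad \gamma=(64\kappa L)^2 .$$

Let $\mathcal G$ be the set of pairs $(h,n)$ of integer powers of two such that

$$\frac1{2T}\le h\le\frac1\gamma,\qquad 1\le n\le 2T,\qquad 16\gamma h^2n\le1. \tag{4}$$

If only A2 is assumed, we keep only the pairs with $n=1$. In both cases $|\mathcal G|\le(2+\log_2T)^2\le4T^2$. Each pair runs its own copy of Algorithm 1 on all observations.

---

**Algorithm 1. Self-calibrating ellipsoid with parameters $(h,n)$**

Start from $\theta=0$, $V=(2T)^{-2}I$ and $\rho=1/T+\tau_0\sqrt{\gamma h}$. On receiving $(x,y)$:

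1. If $\|x\|_{V^{-1}}^2<h$, leave the state unchanged and skip the remaining steps.
2. Put $w=\sqrt h/\|x\|_{V^{-1}}$, $\ z=wx$ and $r=w(y-\langle x,\theta\rangle)$.
3. Put $\tau=\rho/\sqrt{\gamma hn}$ and $g=\psi_\tau(r)$.
4. If $|r|\le\tau/2$, replace $V$ by $V+zz^\top$.
5. Using the current $V$, replace $\theta$ by $\theta+gV^{-1}z$. Replace $\rho^2$ by $\rho^2+\gamma hg^2$.

---

Let $(\theta_t,V_t,\rho_t)$ be the state before round $t$. A round is *active* for $(h,n)$ if steps 2–5 are executed. An active round is *regular* if $|r|\le\tau/2$. All proofs are in the supplementary material.

**Theorem 2.1.** *Assume A1 or A2. With probability at least $1-\delta/2$,*

$$\|\theta_t-\theta^*\|_{V_t}\le\rho_t\qquad\text{for all }t\le T+1\text{ and all }(h,n)\in\mathcal G. \tag{5}$$

The next lemma bounds the number of updates and the final radius. Write $Q=(\sum_{t\le T}\eta_t^2)^{1/2}$ for the norm of the realized noise.

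**Lemma 2.2.** *The following hold for all $(h,n)\in\mathcal G$.*

*(a) There are at most $dL/h$ regular rounds, and at most $dL/h+16n\log(\rho_{T+1}/\rho_1)$ active rounds.*

*(b) On the event (5), $\ \rho_{T+1}\le2\rho_1+5\sqrt{\gamma h}\,Q$.*

*(c) Assume A1 and fix $q$. On the event (5), apart from an event of probability at most $\delta/2$, every pair with $hn\ge4dL/q$ satisfies*

$$\rho_{T+1}\le3\rho_1+16\sqrt{\gamma hn}\;m_{(n)} .$$

### 2.3 Upper Confidence Bounds and Their Width

We combine the ellipsoids by defining

$$U_t(x)=\min_{\mathcal G}\big\{\langle x,\theta_t\rangle+\rho_t\|x\|_{V_t^{-1}}\big\},\qquad \omega_t(x)=\min_{\mathcal G}\rho_t\|x\|_{V_t^{-1}},$$

where an empty minimum is $+\infty$. On the event (5), the Cauchy–Schwarz inequality gives

$$\langle x,\theta^*\rangle\le U_t(x)\le\langle x,\theta^*\rangle+2\omega_t(x)\qquad\text{for all }x\in\mathbb R^d. \tag{6}$$

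**Theorem 2.3.** *Let $\Omega=\sum_{t\le T}\min\{1,\omega_t(x_t)\}$. Under A2, with probability at least $1-\delta$, (5) holds and*

$$\Omega\le CL^3\big(\kappa d\,(Q+\tau_0)+\kappa^2d\big). \tag{7}$$

*Under A1, for each $q\in(0,1/2]$, with probability at least $1-\delta$, both (5) and (7) hold and*

$$\Omega\le C\big(L^4\,\Gamma_q+L^5d^2/q^2\big). \tag{8}$$

## 3 Self-Calibrating UCB Algorithm

The bandit policy maximizes the upper confidence bound. Under A1 its only inputs are $T$ and $\delta$.

---

**Algorithm 2. Self-calibrating UCB policy**

In round $t$:

1. Play $x_t\in\arg\max_{x\in\mathcal X_t}U_t(x)$.
2. Pass $(x_t,y_t)$ to Algorithm 1 for every $(h,n)\in\mathcal G$.

---

**Theorem 3.1.** *Under A1, for each $q\in(0,1/2]$, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$R_T\le CL^5\min\Big\{\Gamma_q+\frac{d^2}{q^2},\ \ d\sqrt{\textstyle\sum_t\eta_t^2}+d\Big\}. \tag{9}$$

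*Under A2, with probability at least $1-\delta$,*

$$R_T\le CL^3\Big(\kappa d\sqrt{\textstyle\sum_t\eta_t^2}+\kappa d\tau_0+\kappa^2d\Big). \tag{10}$$

Taking $q=1/2$ in (3) and (9) gives the bound in the abstract. For Cauchy noise of unknown scale $m$, the regret is $\widetilde O(dm\sqrt T+d^2)$. By Markov's inequality, the median satisfies $m_t\le(2\,\mathbb E_t|\eta_t|^p)^{1/p}$ for every $p>0$, so the policy adapts to all moment conditions at once.

For $p\in[1,2]$ we have $\mathbb EQ\le(\sum_t\mathbb E|\eta_t|^p)^{1/p}$. With $\delta=1/T$ and $p=2$, (10) therefore gives (2) in expectation for constant $\kappa$ and $\tau_0$. This covers bounded noise, symmetric noise and noise of bounded kurtosis. For $p<2$ it gives $\widetilde O(dT^{1/p})$ without knowledge of $p$ or of the moment.

Updating the ellipsoids takes $O(d^2\log^2T)$ operations per round, and so does one evaluation of $U_t$. For large action sets, Appendix D gives a variant that makes $2d$ linear optimization calls per round and loses a factor $\widetilde O(\sqrt d)$.

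The agent can also create symmetry by its own randomization. Suppose it selects two actions $x_t^+,x_t^-$ and then draws a fair sign $s_t$ to choose between them. In this protocol $\mathcal F_t$ contains the pair, but not the sign.

**A3.** *Given $\mathcal F_t$, the noise $\eta_t$ is independent of $s_t$.*

Any i.i.d. noise sequence independent of the agent satisfies A3, however skewed or heavy-tailed it is. So does an adversarial offset fixed before the sign is drawn. Random signs were used to remove bounded offsets by Kirschner and Krause (2021), following the action centering of Krishnamurthy et al. (2018). Choosing the most uncertain pair of plausible actions is standard in dueling bandits (Saha, 2021).

---

**Algorithm 3. Sign-randomized policy**

In round $t$:

1. Let $\mathcal P_t=\{x\in\mathcal X_t: U_t(x-x')\ge0\text{ for all }x'\in\mathcal X_t\}$. If this set is empty, use $\mathcal X_t$.
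2. Choose $x_t^+,x_t^-\in\mathcal P_t$ maximizing $\omega_t(x_t^+-x_t^-)$.
3. Draw a fair sign $s_t$. Play $x_t^+$ if $s_t=1$, and $x_t^-$ otherwise.
4. Pass $\big((x_t^+-x_t^-)/2,\ s_ty_t\big)$ to all copies of Algorithm 1, configured as under A1.

---

**Theorem 3.2.** *Under A3, for each $q\in(0,1/2]$, Algorithm 3 satisfies, with probability at least $1-\delta$,*

$$R_T\le CL^5\big(\Gamma_q+d\sqrt T/q\big).$$

## 4 Lower Bounds

We first show that $\Gamma_q$ is the correct quantity for each individual sequence of noise levels. The proof reduces to a classical lower bound, in the manner of He and Gu (2025).

**Theorem 4.1.** *Fix $q\in(0,1/2]$ and numbers $m_1,\dots,m_T\ge0$ with $\Gamma_q\ge d$. Let the $\eta_t$ be independent centered Gaussian variables such that $|\eta_t|$ has $q$-quantile $m_t$. For every policy, even one that knows these laws, there are action sets and a parameter $\theta^*$ for which $\mathbb ER_T\ge\Gamma_q/60$.*

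Thus, whenever $\Gamma_q\ge d^2/q^2$, unknown symmetric noise without moments has the same minimax regret as known Gaussian noise with the same quantiles, up to logarithmic factors.

Some restriction on the noise is necessary. The next result uses the rare-reward argument of Hadiji and Stoltz (2023) and Genalti et al. (2024).

**Theorem 4.2.** *Let $d=1$, $\mathcal X_t=\{0,1\}$ and $1\le R_0\le\sqrt{T/128}$. Suppose a policy has expected regret at most $R_0$ on every noiseless instance. Then its expected regret is at least $T/(64R_0)$ on some instance with centered noise of conditional variance at most one.*

For large $T$, a policy satisfying (2) would have polylogarithmic $R_0$. It would then have almost linear regret on an instance where (2) promises $\widetilde O(\sqrt T)$, a contradiction.

## 5 Conclusion

We determined the regret of linear bandits with unknown symmetric noise for every sequence of noise levels, up to logarithmic factors and an additive $d^2$. The answer depends on conditional quantiles and does not require any moment to exist. It is attained by confidence ellipsoids that set their clipping levels and radii from the observed residuals.

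The additive term $d^2/q^2$ in (9) is not matched by our lower bound, and we have not shown that the dependence on $\kappa$ in (10) is optimal. We have not optimized the constants or logarithmic factors, nor evaluated the policies numerically.

---

# Supplementary Material

## A. Proof of Theorem 2.1

Fix $(h,n)\in\mathcal G$. Put $\Phi_t=\|\theta_t-\theta^*\|_{V_t}^2$ and $u_t=\Phi_t/\rho_t^2$. The initialization gives $u_1\le1/4$, and inactive rounds do not change $u_t$. We must show that $u_t\le1$ throughout.

**One active round.** We drop the time index and mark the updated state by a prime. Define

$$b=\langle z,\theta-\theta^*\rangle,\qquad \xi=\psi_\tau(w\eta).$$

Then $r=w\eta-b$, $\ w\le1$, $\ \|z\|_{V^{-1}}^2=h$ and $b^2\le h\Phi$. Since $\psi_\tau$ is nondecreasing and 1-Lipschitz,

$$g=\xi-cb\qquad\text{for some }c\in[0,1],$$

where we take $c=1$ if $b=0$.

Suppose that $u\le1$. By (4),

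$$|b|\le\sqrt h\,\rho=h\sqrt{\gamma n}\,\tau\le\tau/4. \tag{11}$$

In a regular round, both $r$ and $w\eta$ therefore lie in $[-\tau,\tau]$, so $c=1$. Expanding the update and using $V'\succeq V$, we obtain

$$\Phi'=\Phi+b^2\,\mathbb I\{\text{regular}\}+2bg+g^2\|z\|_{V'^{-1}}^2\ \le\ \Phi+2b\xi-cb^2+hg^2. \tag{12}$$

**Drift of $\log u$.** Suppose now that $1/4\le u\le1$, and put

$$a=\frac{\gamma hg^2}{\rho^2},\qquad \zeta=\frac{\gamma h\xi^2}{\rho^2},\qquad Z=\frac{2Lb\xi}{\Phi},\qquad W=Z-\frac\zeta8 .$$

Both $a$ and $\zeta$ lie in $[0,1/n]\subseteq[0,1]$. We have $\rho'^2=(1+a)\rho^2$, $\ \log(1+a)\ge a/2$ and $hg^2/\Phi\le4a/\gamma\le a/4$. Hence (12) gives

$$\log u'-\log u\le\frac ZL-\frac{cb^2}{\Phi}-\frac a4 .$$

From $\xi^2\le2g^2+2cb^2$, $\ \gamma h\le1$ and $\Phi\le\rho^2$, we get $\zeta\le2a+2cb^2/\Phi$. Since $L\ge1$, it follows that

$$\log u'-\log u\le\frac ZL-\frac\zeta8\le\frac WL. \tag{13}$$

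**A supermartingale.** We claim that

$$|\mathbb E_t\xi|\le\frac{\kappa\rho}{\sqrt{\gamma h}}\,\mathbb E_t\zeta. \tag{14}$$

Under A1 the left side is zero. Under A2 alone we have $n=1$, so $\tau=\rho/\sqrt{\gamma h}$ and $\tau/w\ge\tau>\tau_0$. Applying A2 to $\xi=w\psi_{\tau/w}(\eta)$ gives $|\mathbb E_t\xi|\le\kappa\,\mathbb E_t\xi^2/\tau$, which is (14).

The coefficient of $\xi$ in $Z$ is $\mathcal F_t$-measurable. Since $b^2\le h\Phi$ and $\Phi\ge\rho^2/4$,

$$\frac{2L|b|}{\Phi}\le\frac{4L\sqrt h}{\rho}=\frac{\sqrt{\gamma h}}{16\kappa\rho}.$$

Thus $|Z|\le\sqrt\zeta/16$ and, by (14), $|\mathbb E_tZ|\le\mathbb E_t\zeta/16$. In particular $|W|\le1$ and

$$W^2\le2Z^2+\zeta^2/32\le\zeta/16 .$$

The inequality $e^W\le1+W+W^2$ now yields

$$\mathbb E_te^W\le1+\Big(\frac1{16}-\frac18+\frac1{16}\Big)\mathbb E_t\zeta=1 .$$

Let $W_t$ be this variable in active rounds with $1/4\le u_t\le1$, and let $W_t=0$ otherwise. For each $s$, the process $\exp(\sum_{i=s}^tW_i)$, $t\ge s$, is a nonnegative supermartingale with mean at most one. By Ville's maximal inequality and a union bound,

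$$\sum_{i=s}^tW_i<L/2\qquad\text{for all }s\le t\le T\text{ and all }(h,n)\in\mathcal G, \tag{15}$$

except with probability at most $4T^3e^{-L/2}\le\delta/2$.

**No exit from the ellipsoid.** In every active round, the triangle inequality gives

$$\sqrt{\Phi'}\le\sqrt{(1+h)\Phi}+\sqrt h\,|g|\le\sqrt{(1+h)\Phi}+\rho'/\sqrt\gamma .$$

Since $h\le1/\gamma\le64^{-2}$, the inequality $u\le1/4$ implies $u'\le1/2$.

Assume (15), and suppose that $t+1$ is the first index with $u_{t+1}>1$. Let $s-1\le t$ be the last earlier index with $u_{s-1}\le1/4$. Then $u_s\le1/2$, so $s\le t$, and $u_s,\dots,u_t$ lie in $(1/4,1]$. Summing (13) gives

$$\log u_{t+1}\le\log(1/2)+1/2<0 .$$

This contradiction proves the theorem. ∎

## B. Proof of Lemma 2.2

**(a)** Each regular round multiplies $\det V$ by $1+h\ge e^{h/2}$. Since $\|z\|\le1$,

$$\frac{\det V_{T+1}}{\det V_1}\le(1+4T^3)^d\le e^{dL/2}.$$

Hence there are at most $dL/h$ regular rounds. Every other active round has $|g|>\tau/2$, so it multiplies $\rho^2$ by at least $1+1/(4n)\ge e^{1/(8n)}$. As $\rho$ never decreases, there are at most $16n\log(\rho_{T+1}/\rho_1)$ such rounds.

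**(b)** On the event (5), inequalities (11) and (12) hold in every active round. We claim that

$$2b\xi-cb^2\le2\xi^2-b^2/2 .$$

For $c=1$ this follows from $2b\xi\le2\xi^2+b^2/2$. If $c<1$, at least one of $r$ and $w\eta$ lies outside $[-\tau,\tau]$. Then (11) gives $|\xi|\ge3\tau/4\ge3|b|$, so $2b\xi+b^2/2\le\xi^2$, which proves the claim.

Insert the claim and $g^2\le2\xi^2+2b^2$ into (12), and sum over the active rounds. Since $\Phi_{T+1}\ge0$ and $h\le1/8$,

$$\sum b^2\le4\Phi_1+9\sum\xi^2 .$$

Now $4\Phi_1\le\rho_1^2$ and $|\xi|\le|\eta|$, so $\sum g^2\le2\rho_1^2+20Q^2$. Therefore

$$\rho_{T+1}^2=\rho_1^2+\gamma h\sum g^2\le3\rho_1^2+20\gamma hQ^2 ,$$

which implies (b).

**(c)** Put $\tau_t=\rho_t/\sqrt{\gamma hn}$ for $t\ge1$. This sequence is nondecreasing, and an active round multiplies $\tau_t^2$ by at most $1+1/n$.

Let $I_t$ indicate that round $t$ is active and $4m_t\le\tau_t$. This variable is $\mathcal F_t$-measurable. Let $J_t=I_t\,\mathbb I\{|\eta_t|\le m_t\}$. Then

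$$\mathbb E_t\exp(qI_t/2-J_t)\le\exp\big(qI_t/2-(1-e^{-1})qI_t\big)\le1 .$$

By Markov's inequality and a union bound, except with probability $4T^2e^{-L}\le\delta/2$, every pair in $\mathcal G$ satisfies

$$\sum_tI_t\le\frac2q\Big(\sum_tJ_t+L\Big).$$

On the event (5), $J_t=1$ and (11) imply $|r|\le m_t+\tau_t/4\le\tau_t/2$, so the round is regular. Part (a) and $hn\ge4dL/q$ now give

$$\sum_tI_t\le\frac{4dL}{qh}\le n .$$

If $\tau_{T+1}<4m_{(n)}$, the assertion is immediate. Otherwise let $s$ be the first index with $\tau_s\ge4m_{(n)}$. Then $\tau_s\le\max\{\tau_1,4\sqrt2\,m_{(n)}\}$. The rest of the argument is pathwise, so $s$ need not be a stopping time.

An active round $t\ge s$ has either $I_t=1$ or $m_t>\tau_t/4\ge m_{(n)}$. There are at most $n$ rounds of each kind. Consequently

$$\tau_{T+1}\le(1+1/n)^{n}\tau_s\le3\tau_1+16m_{(n)} .$$

Multiplying by $\sqrt{\gamma hn}$ proves (c). ∎

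## C. Proof of Theorem 2.3

We work on the events of Theorem 2.1 and, under A1, Lemma 2.2(c). Together they have probability at least $1-\delta$.

Consider any list of $J$ pairs from $\mathcal G$. For the $j$th pair, let $N_j\le T$ be its number of active rounds, and let $\varepsilon_j=\sqrt h\,\rho_{T+1}$. If round $t$ is inactive for this pair, then $\omega_t(x_t)\le\varepsilon_j$.

Every round is active for the first pair, or inactive for the last pair, or inactive for some pair $j$ and active for pair $j+1$. Hence

$$\Omega\le N_1+\sum_{j<J}N_{j+1}\varepsilon_j+T\varepsilon_J. \tag{16}$$

Both lists used below have $J\le2+\log_2T\le L$.

**Proof of (7).** If $\gamma>T$ or $Q>T$, the claim follows from $\Omega\le T$. Otherwise, list the pairs $(h,1)$ in decreasing order of $h$. All powers of two in $[1/(2T),1/\gamma]$ occur. The first exceeds $1/(2\gamma)$, and the last is smaller than $1/T$.

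Lemma 2.2(b) gives $\rho_{T+1}/\rho_1\le2+5T^2$. By parts (a) and (b), the pair $(h,1)$ satisfies

$$N\le\frac{CdL}{h},\qquad \varepsilon\le\frac2T+5h\sqrt\gamma\,(Q+\tau_0).$$

The first term in (16) is thus at most $CdL\gamma$. Every other term is at most $2+CdL\sqrt\gamma\,(Q+\tau_0)$. Substituting $\sqrt\gamma=64\kappa L$ proves (7).

**Proof of (8).** Here $\kappa=1$ and $\rho_1=1/T$. Let $B$ be the power of two in $[4dL/q,\,8dL/q)$. Let $n_0$ be the smallest power of two exceeding $\max\{16\gamma B^2,\Gamma_q\}$. Then

$$n_0\le C\big(L^4d^2/q^2+\Gamma_q\big). \tag{17}$$

If $n_0>2T$, the claim follows from $\Omega\le T$. Otherwise, list the pairs $(B/n,n)$ for all powers of two $n\in[n_0,2T]$, in increasing order of $n$. They satisfy (4), because $n>16\gamma B^2$. Lemma 2.2(c) applies to all of them.

Every $n$ in the list exceeds $\Gamma_q$. By the definition (3) and the convention for $n>T$,

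$$\sqrt n\,m_{(n)}\le q\,\Gamma_q/d\le T .$$

Since $\gamma B\le n$, Lemma 2.2(c) gives $\rho_{T+1}/\rho_1\le3+16T^2$. By parts (a) and (c), the pair $(B/n,n)$ satisfies

$$N\le CnL,\qquad \varepsilon\le\frac3T+\frac{16B\sqrt\gamma\,m_{(n)}}{\sqrt n}\le\frac3T+\frac{CL^2\,\Gamma_q}{n}.$$

The last pair has $n>T$. Hence the first term in (16) is at most $Cn_0L$, and every other term is at most $3+CL^3\Gamma_q$. Together with (17), this proves (8). ∎

## D. Proofs of Theorems 3.1 and 3.2

Let $x_t^*$ be an optimal action in round $t$. We work on the event of Theorem 2.3. The regret of a single round is at most $2$.

**Theorem 3.1.** By (6) and the choice of $x_t$,

$$\langle x_t^*,\theta^*\rangle\le U_t(x_t^*)\le U_t(x_t)\le\langle x_t,\theta^*\rangle+2\omega_t(x_t).$$

Thus $R_T\le2\Omega$, and Theorem 2.3 gives (9) and (10). ∎

**Theorem 3.2.** Put $\tilde x_t=(x_t^+-x_t^-)/2$ and $\bar x_t=(x_t^++x_t^-)/2$. The played action is $\bar x_t+s_t\tilde x_t$, so

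$$s_ty_t=\langle\tilde x_t,\theta^*\rangle+\tilde\eta_t,\qquad \tilde\eta_t=s_t\big(\langle\bar x_t,\theta^*\rangle+\eta_t\big).$$

The vector $\tilde x_t$ is $\mathcal F_t$-measurable and has norm at most one. By A3, $\tilde\eta_t$ satisfies A1, and the conditional $q$-quantile of $|\tilde\eta_t|$ is at most $1+m_t$. The quantity (3) for these observations is therefore at most $\Gamma_q+d\sqrt T/q$.

By (6), $x_t^*\in\mathcal P_t$. For every $x\in\mathcal P_t$,

$$0\le U_t(x-x_t^*)\le\langle x-x_t^*,\theta^*\rangle+2\omega_t(x-x_t^*).$$

The regret of either action in the chosen pair is thus at most $2\omega_t(x_t^+-x_t^-)=4\omega_t(\tilde x_t)$. Applying (8) to the transformed observations gives

$$R_T\le CL^5\big(\Gamma_q+d\sqrt T/q+d^2/q^2\big).$$

If $d/q\le\sqrt T$, the last term is at most $d\sqrt T/q$. Otherwise $R_T\le2T\le2d\sqrt T/q$. ∎

**The variant with linear optimization.** We use the polytope relaxation of Dani et al. (2008). Suppose $M=|\mathcal G|\ge1$. Let $P=\sum_{\mathcal G}V_t/\rho_t^2$, and let $\bar\theta$ minimize the quadratic function $\sum_{\mathcal G}\|\theta-\theta_t\|_{V_t}^2/\rho_t^2$. On the event (5) this function is at most $M$ at $\theta^*$, so $\|\bar\theta-\theta^*\|_P^2\le M$. Also $\|x\|_{P^{-1}}\le\omega_t(x)$. The index

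$$\langle x,\bar\theta\rangle+\sqrt{dM}\,\|P^{-1/2}x\|_\infty$$

therefore lies between $\langle x,\theta^*\rangle$ and $\langle x,\theta^*\rangle+2\sqrt{dM}\,\omega_t(x)$. It is a maximum of $2d$ linear functions, and maximizing it gives $R_T\le2\sqrt{dM}\,\Omega$.

## E. Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Let $k$ attain the maximum in (3), so that $k\ge\Gamma_q\ge d$. Offer the unit ball in $k$ rounds with the largest values of $m_t$, and offer $\{0\}$ in all other rounds.

For $q\le1/2$, the $q$-quantile of $|\mathcal N(0,1)|$ is at most $2q$. In each selected round the standard deviation of the noise is therefore at least

$$\frac{m_{(k)}}{2q}\ge\sigma,\qquad\text{where }\sigma=\frac{\Gamma_q}{2d\sqrt k}.$$

By adding independent noise, any policy for this problem can be simulated in a $k$-round problem on the unit ball with $\mathcal N(0,\sigma^2)$ noise. Theorem F.2, rescaled by $\sigma$, provides a parameter with

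$$\|\theta^*\|=\frac{\sigma d}{\sqrt{48k}}\le1\qquad\text{and}\qquad \mathbb ER_T\ge\frac{\sigma d\sqrt k}{16\sqrt3}\ge\frac{\Gamma_q}{60}.\qquad∎$$

**Theorem 4.2.** Put $\Delta=1/(16R_0)$ and $p=4\Delta^2$. The first instance is noiseless, with $\theta^*=-\Delta$. The number $N$ of plays of action $1$ in this instance satisfies $\mathbb EN\le R_0/\Delta=16R_0^2$. Hence $\mathbb P(N>T/2)\le1/4$.

The second instance has $\theta^*=\Delta$. Action $0$ pays zero, and action $1$ pays $-\Delta+2\Delta\beta_t/p$, where the $\beta_t$ are independent Bernoulli variables with mean $p$. This noise is centered and has variance at most $4\Delta^2/p=1$.

Run the policy on both instances with the same internal randomness. The two runs coincide unless $\beta_t=1$ in one of the $N$ rounds above. This has probability at most $p\,\mathbb EN\le1/4$. So with probability at least $1/2$, the policy plays action $0$ at least $T/2$ times in the second instance. Its expected regret there is at least $\Delta T/4=T/(64R_0)$. ∎

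## F. Auxiliary Results

**Lemma F.1.** *Let $\eta$ be centered and not almost surely zero, and let*

$$\kappa(\eta)=\sup_{\tau>0}\frac{\tau\,|\mathbb E\psi_\tau(\eta)|}{\mathbb E\psi_\tau(\eta)^2}.$$

*This quantity is unchanged by rescaling $\eta$. If $\mathbb E\eta^4\le K(\mathbb E\eta^2)^2<\infty$, then $\kappa(\eta)\le\sqrt K$. If $\mathbb P(|\eta|>\tau)\sim c\,\tau^{-\alpha}$ as $\tau\to\infty$, with $c>0$ and $\alpha>1$, then $\kappa(\eta)<\infty$.*

*Proof.* Scale invariance is immediate. By the Cauchy–Schwarz inequality, the ratio is at most $\tau/(\mathbb E\psi_\tau(\eta)^2)^{1/2}$. This bound is finite and nondecreasing in $\tau$. Since $\eta$ is centered, we also have $|\mathbb E\psi_\tau(\eta)|\le\mathbb E(|\eta|-\tau)_+$.

In the first case, normalize $\mathbb E\eta^2=1$. For $x\ge0$,

$$(x-\tau)_+\le\frac{x^2}{4\tau},\qquad \min(x^2,\tau^2)\ge x^2-\frac{x^4}{4\tau^2}.$$

For $\tau^2\ge K/2$ these give $\mathbb E\psi_\tau(\eta)^2\ge1/2$ and a ratio of at most $1/2$. For smaller $\tau$, the nondecreasing bound is at most its value at $\tau^2=K/2$, which is at most $\sqrt K$.

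In the second case, $\mathbb E(|\eta|-\tau)_+\sim\tau\,\mathbb P(|\eta|>\tau)/(\alpha-1)$, while $\mathbb E\psi_\tau(\eta)^2\ge\tau^2\,\mathbb P(|\eta|>\tau)$. The ratio is thus bounded for large $\tau$, and the nondecreasing bound covers the remaining values. ∎

The proof of Theorem 4.1 uses the following result.

**Theorem F.2** (Lattimore and Szepesvári, 2020, Theorem 24.2). *Consider a $k$-round linear bandit on the unit ball of $\mathbb R^d$ with independent standard Gaussian noise, where $d\le2k$. For every policy there is a parameter with $\|\theta^*\|^2=d^2/(48k)$ for which the expected regret is at least $d\sqrt k/(16\sqrt3)$.*
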